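# Minimax Bandit Regret for Every Network and Every Matroid

Claude

*Autonomous unpublished manuscript*

## Abstract

We study combinatorial bandits, where a learner selects a set of items and observes only their total loss. The minimax regret is known for the worst action set of a given size. Cohen, Hazan and Koren (2017) asked which properties of a particular action set determine its regret, and left the answer open even for shortest paths in a square grid. We identify a combinatorial parameter that gives the regret against adaptive adversaries, up to polylogarithmic factors in the number of items, for every acyclic network, every bipartite matching problem, every matroid and every downward-closed family. For matroids and the square grid we also give matching lower bounds with i.i.d. losses. In particular, the regret on the $n\times n$ grid is $\tilde\Theta(n^{5/2}\sqrt T)$.

## 1 Introduction

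Many systems make several decisions at once and measure only their combined effect. For example, a router chooses every link on a packet's route but sees only the end-to-end delay. It must work out from these totals which links are slow, while keeping most of its traffic on good routes.

The cost of this learning depends on the network. Choices that lie one after another can all be explored by the same packet. Choices that lie side by side compete for packets. A general network mixes these two situations, and counting its links or its routes does not tell us how hard it is.

Esfandiari, Mirrokni and Schneider (2022) meet a similar issue in *anonymous bandits*, where a platform observes only sums of its users' rewards. They treat each user as a separate learner and ask how few joint assignments can serve all users' demands for exploration. They answer this by constructing a fractional point in an integral polytope. Their lower bound isolates one user by revealing the parameters of all the others. We use this last device in our lower bounds, and study a similar covering question for action sets that have no users to begin with.

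More formally, let $\mathcal A\subseteq\{0,1\}^d$ be the action set. Suppose that $W$ actions together cover $m$ of its degrees of freedom. We regard these as $m$ virtual users, each of whom is served in a $1/W$ fraction of the $T$ rounds. This suggests a regret of $m\sqrt{T/W}$. Let $\Gamma(\mathcal A)$ be the largest possible ratio $m/\sqrt W$ (see Section 3.1). For the paths in a directed acyclic graph $G$, this is

$$\Gamma(G)=\max_{W\ge1}\ \max_{H\text{ a union of }W\text{ source-sink paths}}\frac{|E(H)|-|V(H)|+1}{\sqrt W}. \tag{1}$$

### 1.1 Our results

Let $L=\ln(2d)$, and scale the total loss of an action to lie in $[0,1]$. We prove one upper bound:

- Every action set admits regret at most $3L^2\,\Gamma\sqrt T$ (Theorem 1).

We match it with three lower bounds, each valid once $T$ exceeds a polynomial in $d$:

- If the convex hull of $\mathcal A$ is an affine section of the cube, or if $\mathcal A$ is downward closed, an adaptive adversary can force regret $\Omega(\Gamma\sqrt{T/L})$ (Theorem 2). This covers paths in every acyclic network and perfect matchings in every bipartite graph.
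- For the bases of every matroid, i.i.d. losses force regret $\Omega(\Gamma\sqrt{T/L})$ (Theorem 3).
- On the $n\times n$ grid with *edge* losses in $[0,1]$, i.i.d. losses force regret $\tilde\Omega(n^{5/2}\sqrt T)$ (Theorem 4).

Our main technical contribution is Theorem 2. We find the virtual users by maximizing a determinant. The adversary hides one parameter for each of them and continually subtracts whatever the learner has found out about it. The learner therefore gains nothing, while a fixed fractional action profits from what remains unknown.

These results are information-theoretic, and we do not claim that our learner is efficient. We also do not know whether the adversary of Theorem 2 can be made oblivious on every network.

### 1.2 Related work

Routing with end-to-end feedback was studied by Awerbuch and Kleinberg (2004). The work of Dani et al. (2007), Cesa-Bianchi and Lugosi (2012) and Bubeck et al. (2012) gives regret $O(\sqrt{dT\log|\mathcal A|})$. For actions with $k$ items and item losses in $[0,1]$, this is $\tilde O(k^{3/2}\sqrt{dT})$. Audibert et al. (2014) conjectured that it could be improved.

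Cohen et al. (2017) disproved that conjecture by adding the same noise to all items, a device we also use. Ito et al. (2019) sharpened and extended their lower bounds. Cohen et al. close by asking for bounds specific to the action set, for the graph properties that govern shortest paths, and for the rate on the grid. Embedding their construction along the diagonal of the grid gives $\tilde\Omega(n^2\sqrt T)$, a factor $\sqrt n$ below the upper bound.

The closest later work we know is by Maiti et al. (2025). They attain $\tilde O(\sqrt{dT\log|\mathcal A|})$ efficiently on acyclic networks, and show that this is tight for some networks. They also determine the rate for products of multi-armed bandits of unequal sizes. Shamir (2015) and Bubeck et al. (2018) study particular convex bodies, and Wagenmaker et al. (2021) give upper bounds for stochastic losses in terms of Gaussian widths. Other recent work changes the feedback (Cesa-Bianchi and Papini, 2026) or the benchmark (Kontogiannis et al., 2026).

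Finally, we rely on several known techniques. Theorem 1 refines the analysis of posterior sampling by Russo and Van Roy (2016), and uses minimax duality as in Bubeck et al. (2015). Gouverneur et al. (2024) give a different multiscale version of that analysis. Our determinant argument follows Kiefer and Wolfowitz (1960) and Lewis (1978), and our estimation bound is the van Trees inequality (Gill and Levit, 1995). Theorem 4 uses the moment-matching priors of Lepski et al. (1999) and Cai and Low (2011).

## 2 Model and preliminaries

**Notation.** Throughout, $d\ge2$, $|\mathcal A|\ge2$ and $L=\ln(2d)$. Let $P$ be the convex hull of $\mathcal A$, and let $\mathcal T=\operatorname{span}\{a-a':a,a'\in\mathcal A\}$. Implied constants are universal, and a tilde hides powers of $\log(dT)$. Proofs not given in the text appear in Appendix A.

### 2.1 Combinatorial bandits

In round $t$, the adversary picks an affine function $f_t:\mathcal A\to[0,1]$. The learner simultaneously picks $a_t\in\mathcal A$ and observes only $f_t(a_t)$. Both may randomize, and the adversary may use the learner's earlier actions. As in Audibert et al. (2014), the regret is

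$$\mathbf{Reg}=\max_{a\in\mathcal A}\ \mathbb E\sum_{t=1}^T\big(f_t(a_t)-f_t(a)\big).$$

We call this the *normalized game*. If every action has exactly $k$ ones, we also consider the *itemwise game*, where the loss is $\langle\ell_t,a\rangle$ for some $\ell_t\in[0,1]^d$. Upper bounds pass from the normalized game to the itemwise game with a factor $k$. Our lower bounds will pass with the same factor, by the following observation.

**Lemma 1.** *Suppose every action has $k$ ones. Let $f(a)=f(a^\circ)+\langle\theta,a-a^\circ\rangle$, where $a^\circ\in\mathcal A$, $f(a^\circ)\in[\frac15,\frac45]$ and $\|\theta\|_\infty\le\frac1{10k}$. Then there is $\ell\in[0,1]^d$ with $\langle\ell,a\rangle=kf(a)$ on $\mathcal A$.*

Indeed, we may take $\ell_e=k\theta_e+f(a^\circ)-\langle\theta,a^\circ\rangle$.

We call $\mathcal A$ a *cube section* if $P=[0,1]^d\cap\operatorname{aff}(\mathcal A)$. The binary solutions of any totally unimodular system of equations form a cube section. Examples include paths in acyclic graphs, bipartite perfect matchings and assignments of users to arms. We call $\mathcal A$ *downward closed* if every subset of an action is an action.

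### 2.2 Noise distributions and priors

Let $\rho(u)=\cos^2(\pi u/2)$ on $[-1,1]$, and $\rho(u)=0$ elsewhere. This is a continuously differentiable, symmetric density with $\int(\rho')^2/\rho=\pi^2$.

**Lemma 2.** *The laws of $\tau$ independent samples from $\rho(\cdot)$ and from $\rho(\cdot-h)$ are within total variation distance $\pi|h|\sqrt\tau/2$.*

We also use two published facts.

**Lemma 3** (Calinescu et al., 2007). *Let $x$ lie in the independence polytope of a matroid. A random set containing each element $e$ independently with probability $x_e$ has expected rank at least $(1-1/\mathrm e)\sum_e x_e$.*

**Lemma 4** (Lepski et al., 1999; Cai and Low, 2011). *There is a constant $c_0>0$ such that, for every even $q\ge2$, there are symmetric distributions $\nu_0,\nu_1$ on $[-1,1]$ whose first $q$ moments agree and which satisfy $\mathbb E_{\nu_1}|\xi|-\mathbb E_{\nu_0}|\xi|\ge c_0/q$.*

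## 3 Combinatorial Bandits on a Fixed Action Set

### 3.1 Covering an action set by few actions

Given actions $a^1,\dots,a^W$, say that they *split* coordinate $e$ if they do not all agree on it. Define

$$U(a^1,\dots,a^W)=\{v\in\mathcal T: v_e=0\text{ for every coordinate }e\text{ that is not split}\},$$

$$\beta(W)=\max_{a^1,\dots,a^W\in\mathcal A}\dim U(a^1,\dots,a^W),\qquad \Gamma=\max_{W\ge1}\frac{\beta(W)}{\sqrt W}.$$

For a cube section, $\dim U$ is the dimension of the smallest face of $P$ that contains the $W$ actions.

Since $\beta(2)\ge1$, we have $\Gamma\ge1/\sqrt2$. Since $\beta(W)\le d$, the maximizing $W$ is at most $2d^2$. If actions have at most $k$ ones, then $\beta(W)\le\min(d,kW)$, so $\Gamma\le\sqrt{dk}$.

The parameter $\Gamma$ limits how many linearly independent coordinates can be uncertain at once.

**Lemma 5.** *Let $x\in P$, $s_e=\min(x_e,1-x_e)$ and $D=\dim\mathcal T$. There are coordinates $e_1,\dots,e_D$ such that $1,a_{e_1},\dots,a_{e_D}$ form a basis of the affine functions on $\mathcal A$, and*

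$$s_{e_i}\le 2L\Gamma^2/i^2\qquad\text{for all } i.$$

### 3.2 An algorithm for every action set

By minimax duality, it suffices to play against a known prior over pairs consisting of an adversary and a comparator $a^*$. For this we use posterior sampling.

> **Algorithm 1: Posterior sampling with one-bit feedback.**
>
> **Input:** A finitely supported prior over (adversary, comparator) pairs.
>
> For $t=1,\dots,T$:
> 1. Draw $a_t$ from the conditional law of $a^*$ given $(a_s,Y_s)_{s<t}$.
> 2. Play $a_t$ and record a bit $Y_t\sim\operatorname{Bernoulli}(f_t(a_t))$.

The usual analysis multiplies the dimension by the entropy of $a^*$. We instead divide the coordinates of Lemma 5 into blocks of doubling size. Block $j$ has dimension at most $2^j$, and we charge it only for the entropy of blocks $j,j+1,\dots$. Lemma 5 bounds this entropy by $\tilde O(\Gamma^2/2^j)$.

**Theorem 1.** *For every $\mathcal A\subseteq\{0,1\}^d$ and every $T$, some learner has regret at most $3L^2\,\Gamma\sqrt T$ against every adversary in the normalized game.*

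### 3.3 Constructing virtual users

Our lower bound needs two ingredients. The first turns a subspace of dimension $m$ into $m$ features $\varphi_1,\dots,\varphi_m$, one for each virtual user. No action gives much information about the average user. Yet we can move the features separately while changing each item's coordinate only slightly.

**Lemma 6.** *Let $U\subseteq\mathcal T$ have dimension $m\ge1$. There are an affine map $\varphi(a)=\Lambda a+c$ into $\mathbb R^m$, a $d\times m$ matrix $S$ with columns in $U$, and a point $\mu\in P$ such that:*

1. *$\|\varphi(a)\|^2\le m$ for all $a\in\mathcal A$.*
2. *$\Lambda S=I_m$.*
3. *Row $e$ of $S$ satisfies $\|S_e\|^2\le\mu_e(1-\mu_e)$.*

The second ingredient shows that these moves stay inside $P$, so their outcome decomposes into actual actions. This is where we use the structure of $\mathcal A$.

**Lemma 7.** *Let $\mathcal A$ be a cube section or downward closed, and let $U=U(a^1,\dots,a^W)$. For every $\mu\in P$ there is $z\in P$ such that $z+v\in P$ whenever $v\in U$ and*

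$$|v_e|\le\tfrac12\sqrt{\mu_e(1-\mu_e)/W}\qquad\text{for all }e.$$

### 3.4 Lower bounds

We can now describe the adversary. Fix actions $a^1,\dots,a^W$ that attain $\Gamma$, and apply Lemma 6 to $U(a^1,\dots,a^W)$.

> **Algorithm 2: An adversary that removes what has been learned.**
>
> Set $\varepsilon=1/\sqrt T$. Draw $g_1,\dots,g_m$ independently from $\rho$.
>
> For $t=1,\dots,T$:
> 1. Let $\hat g_t$ be the mean of the density on $\gamma\in\mathbb R^m$ proportional to $\prod_i\rho(\gamma_i)\prod_{s<t}\rho\big(o_s-\varepsilon\langle\varphi(a_s),\gamma\rangle\big)$.
> 2. Draw $Z_t\sim\rho$ and choose $f_t(a)=\frac12+\frac14\big(Z_t+\varepsilon\langle\varphi(a),g-\hat g_t\rangle\big)$.
> 3. After seeing $a_t$, record $o_t=Z_t+\varepsilon\langle\varphi(a_t),g\rangle$.

Every learner has expected loss exactly $1/2$ per round against this adversary. A comparator chosen from $g$ before play begins does better, by an amount proportional to the learner's mean squared error in estimating $g$.

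**Theorem 2.** *Let $\mathcal A$ be a cube section or downward closed, and let $T\ge100d^2$. Every learner in the normalized game has regret at least $10^{-3}\,\Gamma\sqrt{T/L}$ against some adversary.*

*If $\mathcal A$ is a cube section whose actions all have $k$ ones, and $T\ge100k^2d^2$, then $k$ times this bound holds in the itemwise game.*

Together, Theorems 1 and 2 identify the graph property that governs bandit routing.

**Corollary 1.** *Let $G$ be a directed acyclic graph with $d$ edges and at least two source-sink paths, and let $\Gamma(G)$ be given by (1). For $T\ge100d^2$, the minimax regret $R_T(G)$ of the normalized game satisfies*

$$10^{-3}L^{-1/2}\,\Gamma(G)\sqrt T\ \le\ R_T(G)\ \le\ 3L^2\,\Gamma(G)\sqrt T.$$

Theorem 2 needs some hypothesis on $\mathcal A$. Take the rows of a $d\times d$ Hadamard matrix, written in binary, together with their complements. Here $\Gamma=d/\sqrt2$, but there are only $2d$ actions, so the regret is $\tilde O(\sqrt{dT})$.

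### 3.5 Settings without adaptivity

We now require the losses to be drawn i.i.d. from a fixed distribution. For matroids, this does not change the rate.

**Theorem 3.** *Let $\mathcal A$ be the bases of a matroid of rank $k$, and let $T\ge100k^2d^2$. For every learner in the itemwise game, there are i.i.d. losses on which its regret is $\Omega(k\,\Gamma\sqrt{T/L})$.*

The grid needs a different construction. We lay out $\Theta(n)$ disjoint lanes, each containing $\Theta(n)$ binary choices, and we treat each choice as a user. In one hidden lane, the users have slightly more to gain from choosing well.

To stop the learner from detecting this by pooling weak evidence along the lane, we draw the users' parameters from the two priors of Lemma 4. We then change the prior of one user at a time, revealing the parameters of all the others. Each change is so hard to detect that all of them together remain hard to detect.

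**Theorem 4.** *Consider the monotone paths from $(0,0)$ to $(n,n)$ in the grid. For all sufficiently large $n$, all $T\ge n^7$ and every learner, there are i.i.d. loss vectors with entries in $[0,1]$ on which the regret is*

$$\Omega\!\left(\frac{n^{5/2}\sqrt T}{\log n\,\sqrt{\log T}}\right).$$

The upper bound of Bubeck et al. (2012) is $O(n^{5/2}\sqrt T)$ here. Theorem 4 therefore settles the grid question, up to logarithms, for stochastic, oblivious and adaptive adversaries.

**Open Problem 1.** *Can an oblivious adversary force regret $\Gamma(G)\sqrt T/d^{o(1)}$ on every acyclic network? Can the bound of Theorem 1 be attained in polynomial time on every such network?*

## 4 Examples

The table gives $\Gamma$ up to constants and the itemwise minimax regret up to logarithms.

| Action set | $\Gamma$ | Regret |
|---|---|---|
| $N$ users with $K\ge2$ arms each | $N\sqrt K$ | $N^2\sqrt{KT}$ |
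| Paths in an $a\times b$ grid, $a\le b$ | $a\sqrt b$ | $ab^{3/2}\sqrt T$ |
| Perfect matchings of any $\Delta$-regular bipartite graph on $2n$ vertices, $\Delta\ge3$ | $n\sqrt\Delta$ | $n^2\sqrt{\Delta T}$ |

For the lower estimates, all coordinates are split by $K$, $a+b+2$ and $\Delta$ actions, respectively. The upper estimates follow from $\Gamma\le\sqrt{dk}$ in the first and third rows. In the second row, the edges parallel to the long side form a forest, so $\beta(W)\le\min(aW,ab)$. The first row recovers the rate of Cohen et al. (2017).

The classical bound can be polynomially loose. For an $n\times n$ grid followed by $n^3$ parallel edges, $\Gamma=\Theta(n^{3/2})$, whereas $\sqrt{d\log|\mathcal A|}=\Theta(n^2)$.

## References

- J.-Y. Audibert, S. Bubeck, G. Lugosi. Regret in online combinatorial optimization. *Mathematics of Operations Research*, 2014.
- B. Awerbuch, R. Kleinberg. Adaptive routing with end-to-end feedback: distributed learning and geometric approaches. *STOC*, 2004.
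- S. Bubeck, N. Cesa-Bianchi, S. Kakade. Towards minimax policies for online linear optimization with bandit feedback. *COLT*, 2012.
- S. Bubeck, M. Cohen, Y. Li. Sparsity, variance and curvature in multi-armed bandits. *ALT*, 2018.
- S. Bubeck, O. Dekel, T. Koren, Y. Peres. Bandit convex optimization: $\sqrt T$ regret in one dimension. *COLT*, 2015.
- T. Cai, M. Low. Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics*, 2011.
- G. Calinescu, C. Chekuri, M. Pál, J. Vondrák. Maximizing a submodular set function subject to a matroid constraint. *IPCO*, 2007.
- N. Cesa-Bianchi, G. Lugosi. Combinatorial bandits. *Journal of Computer and System Sciences*, 2012.
- N. Cesa-Bianchi, M. Papini. m-Set adversarial bandits with winner feedback. arXiv:2610.10128, 2026.
- A. Cohen, T. Hazan, T. Koren. Tight bounds for bandit combinatorial optimization. *COLT*, 2017.
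- V. Dani, T. Hayes, S. Kakade. The price of bandit information for online optimization. *NIPS*, 2007.
- H. Esfandiari, V. Mirrokni, J. Schneider. Anonymous bandits for multi-user systems. arXiv:2210.12198, 2022.
- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*, 1995.
- A. Gouverneur, B. Rodríguez-Gálvez, T. Oechtering, M. Skoglund. Chained information-theoretic bounds and tight regret rate for linear bandit problems. Preprint, 2024.
- S. Ito et al. Improved regret bounds for bandit combinatorial optimization. *NeurIPS*, 2019.
- J. Kiefer, J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 1960.
- A. Kontogiannis, V. Pollatos, P. Mertikopoulos, I. Panageas. Efficient swap regret minimization in combinatorial bandits. arXiv:2602.02087, 2026.
- O. Lepski, A. Nemirovski, V. Spokoiny. On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields*, 1999.
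- D. Lewis. Finite dimensional subspaces of $L_p$. *Studia Mathematica*, 1978.
- A. Maiti, Z. Fan, K. Jamieson, L. Ratliff, G. Farina. Efficient near-optimal algorithm for online shortest paths in directed acyclic graphs with bandit feedback against adaptive adversaries. *COLT*, 2025.
- D. Russo, B. Van Roy. An information-theoretic analysis of Thompson sampling. *JMLR*, 2016.
- O. Shamir. On the complexity of bandit linear optimization. *COLT*, 2015.
- A. Wagenmaker, J. Katz-Samuels, K. Jamieson. Experimental design for regret minimization in linear bandits. *AISTATS*, 2021.

## A Omitted proofs

### A.1 Proof of Lemma 2

The squared Hellinger distance for one sample is

$$\int\big(\sqrt{\rho(u-h)}-\sqrt{\rho(u)}\big)^2du\le h^2\int\big((\sqrt\rho)'\big)^2=\pi^2h^2/4.$$

Squared Hellinger distance is subadditive over products, and it bounds the square of the total variation distance. ∎

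### A.2 Proof of Lemma 5

Scan the coordinates in increasing order of $s_e$. Keep a coordinate if, as a linear functional on $\mathcal T$, it is not spanned by those already kept. Exactly $D$ coordinates are kept, and we name them $e_D,\dots,e_1$ in the order found. Together with the constant function, they form a basis of the affine functions on $\mathcal A$.

Fix $i$ with $s:=s_{e_i}>0$. The subspace of $\mathcal T$ on which $e_D,\dots,e_{i+1}$ vanish has dimension $i$. Every coordinate scanned before $e_i$ vanishes on it, so it is supported on $\{e:s_e\ge s\}$.

Draw $W=\lceil L/s\rceil\le2L/s$ independent actions from a distribution with mean $x$. A coordinate with $s_e\ge s$ fails to be split with probability at most $2(1-s)^W<1/d$. Hence some $W$ actions split all these coordinates. It follows that $i\le\beta(W)\le\Gamma\sqrt{2L/s}$. ∎

### A.3 Proof of Theorem 1

**Reduction to a prior.** Consider learners that use only the bits $Y_t$. There are finitely many deterministic policies of this kind. Each pair of an adversary and a comparator gives a bounded vector of expected regrets, indexed by these policies.

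Apply the minimax theorem to mixtures of policies and the closed convex hull of these vectors. It then suffices to give, for each finitely supported prior, a mixture of policies that meets the bound on average. Algorithm 1 is such a mixture, so we bound its average regret.

**Entropy.** Apply Lemma 5 to $x=\mathbb Ea^*$. For $0\le j\le\log_2D$, let $X_j=(a^*_{e_i})_{i\ge2^j}$. Put $b_i=2L\Gamma^2/i^2$, and note that $b_i\ge1/d^2$.

The binary entropy of $s$ is at most $s\ln(\mathrm e/s)$, which is increasing on $[0,1]$. So $H(a^*_{e_i})\le b_i\ln(\mathrm ed^2)\le2Lb_i$. This bound is trivially true when $b_i>1$. Since $\sum_{i\ge r}i^{-2}\le2/r$, subadditivity gives

$$H(X_j)\le8L^2\Gamma^2/2^j. \tag{2}$$

**One round.** Condition on $(a_s,Y_s)_{s<t}$, and write $\mathbb E_t$ and $I_t$ for conditional expectation and mutual information. Let $p$ be the conditional law of $a^*$, and let $\delta=\mathbb E_tf_t-f_t$. The action $a_t$ has law $p$ and is independent of $(a^*,f_t)$. The expected regret of the round is therefore $\mathbb E_t\delta(a^*)$.

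Apply Gram–Schmidt in $L^2(p)$ to $1,a_{e_D},\dots,a_{e_1}$, in this order. Call the results $1,\psi_D,\dots,\psi_1$, setting $\psi_i=0$ when the residual vanishes. Since $\delta$ is affine and has mean zero,

$$\mathbb E_t\delta(a^*)=\sum_{i=1}^D\mathbb E_t\big[\langle\delta,\psi_i\rangle_p\,\psi_i(a^*)\big].$$

For $2^j\le i<2^{j+1}$, the variable $\psi_i(a^*)$ is a function of $X_j$. In these terms we may thus replace $\delta$ by $\delta_j=\mathbb E_t[\delta\mid X_j]$. By the Cauchy–Schwarz and Bessel inequalities, their sum is at most $(2^j\,\mathbb E_t\|\delta_j\|_p^2)^{1/2}$.

Given $a_t=a$, conditioning on $X_j$ changes the mean of $Y_t$ by $-\delta_j(a)$. Pinsker's inequality gives

$$I_t\big(X_j;(a_t,Y_t)\big)\ge2\,\mathbb E_t\|\delta_j\|_p^2.$$

**Summation.** By the chain rule, the expectations of these mutual informations sum over $t$ to at most $H(X_j)$. By Cauchy–Schwarz and (2), the total regret is at most

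$$\sum_j\sqrt{2^j\,T\,H(X_j)/2}\le\log_2(2d)\cdot2L\Gamma\sqrt T\le3L^2\Gamma\sqrt T.\qquad∎$$

### A.4 Proof of Lemma 6

Let the columns of $F$ be a basis of $U$. Choose $\varphi(a)=\Lambda a+c$ to maximize $|\det(\Lambda F)|$, subject to $\|\varphi(a)\|^2\le m$ for all $a\in\mathcal A$.

Since $U\subseteq\mathcal T$, the problem depends only on the restriction of $\varphi$ to $\operatorname{aff}(\mathcal A)$. The feasible restrictions form a compact set, so the maximum is attained. It is positive, because a small multiple of $a\mapsto F^\top a$ is feasible. Put $S=F(\Lambda F)^{-1}$. Properties 1 and 2 then hold.

The constraints are convex and hold strictly at $\varphi=0$. The Karush–Kuhn–Tucker conditions are therefore necessary at a maximizer of $\ln|\det(\Lambda F)|$. Differentiating in $\Lambda$ and in $c$, we obtain multipliers $\lambda_a\ge0$, supported where $\|\varphi(a)\|^2=m$, with

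$$S=\sum_a\lambda_a\,a\,\varphi(a)^\top,\qquad\sum_a\lambda_a\varphi(a)=0.$$

Multiply the first identity by $\Lambda$ and use the second. This gives $I_m=\sum_a\lambda_a\varphi(a)\varphi(a)^\top$. Taking traces shows that $\lambda$ is a probability distribution. Let $\mu\in P$ be its mean.

The functions $1,\varphi_1,\dots,\varphi_m$ are now orthonormal in $L^2(\lambda)$. The coefficients of $a\mapsto a_e$ against them are $\mu_e,S_{e1},\dots,S_{em}$. Bessel's inequality gives $\mu_e^2+\|S_e\|^2\le\mathbb E_\lambda a_e^2=\mu_e$, which is property 3. ∎

### A.5 Proof of Lemma 7

Let $x$ be the average of $a^1,\dots,a^W$. Every split coordinate has $1/W\le x_e\le1-1/W$, and $v$ vanishes on all other coordinates.

If $\mathcal A$ is a cube section, take $z=(x+\mu)/2$. On split coordinates,

$$\min(z_e,1-z_e)\ge\tfrac12\big(1/W+\mu_e(1-\mu_e)\big)\ge\sqrt{\mu_e(1-\mu_e)/W}.$$

So $z+v$ lies in both the cube and $\operatorname{aff}(\mathcal A)$, and hence in $P$.

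If $\mathcal A$ is downward closed, take $z=(x+\mu)/4$. On split coordinates $z_e\ge\frac12\sqrt{\mu_e/W}\ge|v_e|$, so $0\le z+v\le(x+\mu)/2$. The polytope $P$ contains every nonnegative vector dominated by one of its points. ∎

### A.6 Proof of Theorem 2

We bound the regret on average over $g$, so that some fixed $g$ gives the required adversary. Algorithm 2 does not depend on the learner's policy. We may therefore fix the learner's coins.

**The losses are admissible.** We have $|\langle\varphi(a),g-\hat g_t\rangle|\le2m$ and $m\varepsilon\le1/10$. Thus $f_t$ takes values in $[\frac15,\frac45]$, and any two of its values differ by at most $m\varepsilon$.

For the itemwise game on a cube section, let $a^\circ$ minimize $f_t$. Linear programming duality gives $r\ge0$ such that, on $\mathcal A$,

$$f_t(a)=f_t(a^\circ)+\sum_er_e|a_e-a^\circ_e|.$$

Set $r_e=0$ for coordinates that are constant on $\mathcal A$. For any other coordinate, evaluating at an action with $a_e\ne a_e^\circ$ shows that $r_e\le m\varepsilon\le1/(10k)$. So Lemma 1 applies.

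**The virtual users remain uncertain.** The observed loss $f_t(a_t)$ is a function of $o_1,\dots,o_t$. Hence $a_t$ is a function of $o_{<t}$, and $(g,o_1,\dots,o_T)$ has density

$$p(g,o)=\prod_i\rho(g_i)\prod_t\rho\big(o_t-\varepsilon\langle\varphi(a_t),g\rangle\big).$$

In particular, $\hat g_t=\mathbb E[g\mid o_{<t}]$.

Consider user $i$, holding the other users' parameters fixed. Its score is

$$\zeta_i=\partial_{g_i}\ln p=\frac{\rho'}{\rho}(g_i)-\varepsilon\sum_t\varphi_i(a_t)\frac{\rho'}{\rho}(Z_t).$$

These terms are orthogonal, since $(\rho'/\rho)(Z_t)$ has mean zero and is independent of $g$ and the past. Property 1 of Lemma 6 then gives

$$\sum_i\mathbb E\zeta_i^2=\pi^2\Big(m+\varepsilon^2\,\mathbb E\sum_t\|\varphi(a_t)\|^2\Big)\le2\pi^2m.$$

The density $p$ is continuously differentiable and compactly supported in $g_i$, and its derivative vanishes wherever $p$ does. Integration by parts in $g_i$ gives $\mathbb E[(\hat g_{t,i}-g_i)\zeta_i]=1$. Two applications of Cauchy–Schwarz yield

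$$\mathbb E\|g-\hat g_t\|^2\ge\sum_i\frac1{\mathbb E\zeta_i^2}\ge\frac m{2\pi^2}. \tag{3}$$

**The comparator.** Take $z$ from Lemma 7, applied to the point $\mu$ of Lemma 6. Let $\kappa=(40WL)^{-1/2}$, and let $\mathcal E$ be the event that $|\langle S_e,g\rangle|\le\sqrt{10L}\,\|S_e\|$ for all $e$. Hoeffding's inequality gives

$$\Pr[\mathcal E^c]\le2d\,\mathrm e^{-5L}\le1/256.$$

On $\mathcal E$, property 3 of Lemma 6 shows that $v=-\kappa Sg$ meets the condition of Lemma 7. So the point $u(g)=z-\kappa\mathbf 1_{\mathcal E}Sg$ always lies in $P$. For fixed $g$ it is a fixed mixture of actions, and the regret is at least the regret against $u(g)$.

Since $\Lambda S=I_m$,

$$f_t(a_t)-f_t(u(g))=\frac\varepsilon4\Big\langle\varphi(a_t)-\varphi(z)+\kappa\mathbf 1_{\mathcal E}\,g,\ g-\hat g_t\Big\rangle.$$

The vector $\varphi(a_t)-\varphi(z)$ is determined by $o_{<t}$, so it contributes zero in expectation. Moreover, $\mathbb E\langle g,g-\hat g_t\rangle=\mathbb E\|g-\hat g_t\|^2$ and $|\langle g,g-\hat g_t\rangle|\le2m$. By (3), the average regret is at least

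$$\frac{T\varepsilon\kappa}4\Big(\frac m{2\pi^2}-\frac m{128}\Big)\ge\frac{m\sqrt T}{16\pi^2\sqrt{40WL}}\ge10^{-3}\,\Gamma\sqrt{T/L}.\qquad∎$$

### A.7 Proof of Corollary 1

Every nonnegative unit flow in an acyclic graph is a mixture of paths, so the paths form a cube section. Let $H$ be the union of paths $a^1,\dots,a^W$. Every vector in $U(a^1,\dots,a^W)$ is a signed circulation on $H$.

Conversely, let $v$ be a signed circulation on $H$. The average $x$ of the paths is positive on $H$, so $x\pm\eta v$ are unit flows for small $\eta>0$. Both lie in $P\subseteq[0,1]^d$. Hence $v\in\mathcal T$, and $v_e=0$ wherever $x_e\in\{0,1\}$.

So $U$ is the cycle space of the connected graph $H$, which has dimension $|E(H)|-|V(H)|+1$. Now apply Theorems 1 and 2. ∎

### A.8 Proof of Theorem 3

Let $a^1,\dots,a^W$ attain $\Gamma$. They split at least $\Gamma\sqrt W$ elements. Complementing all actions gives the bases of the dual matroid, and preserves $\Gamma$ and the affine functions. So we may assume that the set $Q$ of split elements outside the base $B=a^1$ has size $m\ge\Gamma\sqrt W/2$.

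The set $Q$ is covered by $W$ independent sets. Every independent subset of $Q$ extends to a base using only elements of $B$. We use the losses

$$f_t(a)=\frac12+\frac14\Big(Z_t+\varepsilon\sum_{e\in Q}\xi_ea_e\Big),$$

where the $Z_t\sim\rho$ are independent, and the $\xi_e\in\{-1,0,1\}$ are drawn independently before play. Both choices of $\varepsilon$ below are at most $1/(10k)$, since $W\le2d^2$. Lemma 1 therefore applies, whether or not we have complemented. It remains to prove average regret $\Omega(\Gamma\sqrt{T/L})$ for the losses $f_t$. Let $C=64000$.

**Case 1: $W\le CL$.** Choose an independent set $I\subseteq Q$ with $|I|\ge m/W$. Let $\xi_e$ be a uniform sign on $I$ and zero elsewhere, and put $\varepsilon=1/(16\sqrt T)$. An optimal base meets $I$ in exactly its negative elements.

Reveal all signs except $\xi_e$. By Lemma 2, its two values give laws of play within total variation distance $\pi/16<1/5$. So in each round the learner treats $e$ wrongly with probability at least $2/5$. Each such error costs $\varepsilon/4$, and the regret is at least $\varepsilon T|I|/10=\Omega(\Gamma\sqrt{T/L})$.

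**Case 2: $W>CL$.** Let $\xi_e=-1$ with probability $1/W$, in which case we call $e$ *good*, and let $\xi_e=0$ otherwise. Put

$$\alpha=\frac{CL}{20W}\le\frac1{20},\qquad\tau=\alpha T,\qquad\varepsilon=\frac1{16\sqrt\tau}.$$

By Lemma 3, the best base contains at least $0.6\,m/W$ good elements in expectation.

Let $N_e$ count the rounds in which $e$ is played. We claim that at most $m/20$ elements of $Q$ have $N_e>\tau$. Sampling rounds uniformly shows that these elements are covered by $\lceil L/\alpha\rceil$ of the played bases. Adding $B$ gives a collection of at most $2L/\alpha=40W/C$ bases.

Suppose such an element $e$ lies in the base $B'$ of this collection. Its fundamental circuit with respect to $B$ contains some $e'\in B\setminus B'$. Then $\mathbf 1_e-\mathbf 1_{e'}$ belongs to $\mathcal T$ and is supported on coordinates that the collection splits. These vectors are linearly independent, because the elements $e$ are distinct and outside $B$. Their number is thus at most $\Gamma\sqrt{40W/C}\le m/20$, which proves the claim.

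Now reveal all parameters except $\xi_e$. The event $N_e>\tau$ can be decided from at most $\tau$ samples of $Z+\varepsilon\xi_e$ and independent randomness. By Lemma 2,

$$\Pr[N_e>\tau\mid e\text{ good}]\le\Pr[N_e>\tau\mid e\text{ not good}]+\tfrac1{10}\le2\Pr[N_e>\tau]+\tfrac1{10}.$$

The expected number of good elements played, summed over all rounds, is therefore

$$\frac1W\sum_{e\in Q}\mathbb E[N_e\mid e\text{ good}]\le\frac{mT}W\Big(\frac1{20}+\frac2{20}+\frac1{10}\Big)=\frac{mT}{4W}.$$

The regret is at least $(\varepsilon/4)\cdot0.35\,mT/W=\Omega(\Gamma\sqrt{T/L})$. ∎

### A.9 Proof of Theorem 4

**The lanes.** Let $M=\lfloor n/4\rfloor$. For $0\le w<M$, lane $w$ consists of the unit squares with lower-left corners $(3w+i,i)$ for $1\le i\le M$. Its vertices $(x,y)$ satisfy $|x-y-3w|\le1$, so the lanes are vertex-disjoint. Let $G'$ consist of:

- all edges of these squares;
- the vertical edges into $(3w+1,1)$ and out of $(3w+M+1,M+1)$, for each $w$;
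- rows $0$ and $M+2$, and the part of column $n$ above row $M+2$.

A source-sink path in $G'$ traverses exactly one lane. Mark the bottom edge of every square. A path can use any subset of the marked edges of its lane.

**The losses.** Put

$$q=2\lceil2\log_2n\rceil,\qquad\sigma=\frac1{8\sqrt{\ln T}},\qquad\tau=\frac{8T}M,\qquad\varepsilon=\frac{2n\sigma}{\sqrt\tau}.$$

For large $n$ and $T\ge n^7$, we have $2n\varepsilon\le1/8$ and $\tau\le T/2$.

In round $t$, draw one variable $Z_t\sim\mathcal N(0,\sigma^2)$ and give every edge the loss $\frac12+Z_t$. Add $\frac14$ on each edge outside $G'$, and add $\varepsilon\xi_e$ on each marked edge $e$. The $\xi_e$ are drawn independently before play. Under the prior $\mathbb P$, all of them have law $\nu_0$. Under $\mathbb P_w$, those in lane $w$ have law $\nu_1$ instead.

Clipping $Z_t$ to $[-\frac14,\frac14]$ puts all losses in $[0,1]$. The probability that any round is clipped is at most $2/T$, so clipping changes the expected regret by at most $4n$. We analyze the unclipped game, extending the learner arbitrarily to out-of-range observations.

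All paths have $2n$ edges, so $Z_t$ cancels from the regret, and every round has nonnegative regret against the best path. A path that leaves $G'$ has regret at least $\frac14-2n\varepsilon\ge\frac18$.

**Some lane is rarely visited.** Suppose the expected number of rounds that leave $G'$ under $\mathbb P$ exceeds $T/M$. Then the regret is at least $T/(8M)\ge n^{5/2}\sqrt T/2$, and we are done.

Otherwise, let $N_w$ count the rounds whose path uses an edge of a square of lane $w$. Then $\sum_w\mathbb EN_w\le T+M\cdot T/M=2T$. By Markov's inequality, some lane $w$ satisfies

$$\mathbb P[N_w\le\tau]\ge3/4.$$

**Changing one user at a time.** Pass from $\mathbb P$ to $\mathbb P_w$ by changing the laws of the $M$ parameters in lane $w$ one by one. At the step for edge $e$, reveal all other parameters.

We can decide whether $N_w\le\tau$ by simulating the learner until it chooses to visit lane $w$ more than $\tau$ times. This needs only independent randomness and $\lfloor\tau\rfloor$ samples from $\mathcal N(\varepsilon\xi_e,4n^2\sigma^2)$. The normalized sum of these samples is a sufficient statistic. Its law is $\mathcal N(h\xi_e,1)$, where $h\le1$.

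Relative to $\mathcal N(0,1)$, the mixture under $\nu_b$ has density $\sum_jh^j\,\mathbb E_{\nu_b}[\xi^j]\,\mathrm{He}_j/j!$. Here the Hermite polynomials $\mathrm{He}_j$ are orthogonal, with squared norms $j!$. The terms with $j\le q$ agree for $b=0,1$. By Cauchy–Schwarz, the total variation distance between the two mixtures is at most

$$\Big(\sum_{j>q}1/j!\Big)^{1/2}\le2^{-(q-1)/2}\le\sqrt2/n^2.$$

Summing over the $M$ steps gives $\mathbb P_w[N_w\le\tau]\ge5/8$.

**The missed lane is better.** For each lane $w'$, let $V_{w'}$ be the sum of $\max(-\xi_e,0)$ over its marked edges. The best path in that lane has mean loss $n-\varepsilon V_{w'}$.

Since $\nu_0$ and $\nu_1$ are symmetric, the mean of $V_w$ under $\mathbb P_w$ exceeds that of every other $V_{w'}$ by $\Delta M$, where $\Delta\ge c_0/(2q)$. By Hoeffding's inequality, all these sums are within $\Delta M/4$ of their means, except with probability at most $2M\mathrm e^{-\Delta^2M/8}$. This is at most $1/8$ for large $n$.

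So with probability at least $1/2$ under $\mathbb P_w$, the learner avoids lane $w$ in at least $T/2$ rounds, and $V_w-V_{w'}\ge\Delta M/2$ for every $w'\ne w$. Each of these rounds has regret at least $\min(\frac18,\varepsilon\Delta M/2)=\varepsilon\Delta M/2$. Allowing for clipping, the average regret is at least

$$\frac{T\varepsilon\Delta M}8-4n=\Omega\!\left(\frac{n^{5/2}\sqrt T}{\log n\,\sqrt{\log T}}\right).$$

Some fixed $\xi$ attains this bound, and for that $\xi$ the loss vectors are i.i.d. ∎
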